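# Rounding fractional matchings in general graphs in $O(n^{2+\delta})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cycle cancelling rounds a fractional flow, and hence a fractional bipartite matching, in nearly linear time. In a general graph, cancelling a cycle can violate any of exponentially many odd-set constraints. We show that for every fixed $\delta>0$, a point of Edmonds' perfect matching polytope on $n$ vertices can be rounded in $O(n^{2+\delta})$ expected time, counting arithmetic at unit cost. The output is a random perfect matching that contains each edge with exactly its prescribed probability. In the same time we can instead find a perfect matching of no worse cost, provided the costs and the common denominator of the point are polynomially bounded integers. For dense graphs the running time is within $n^\delta$ of the input size.

## 1 Introduction

A fractional solution is often rounded with one of two guarantees: the cost does not increase, or every edge keeps its value in expectation. For flows, [Kang and Payor, 2015] obtain both by cancelling cycles, in $O(n^2)$ time and more generally in $O(m\log\frac{n^2}{m})$ time. This covers bipartite matchings, where the second guarantee is the basis of dependent rounding [Gandhi et al., 2006].

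Both kinds of rounding exist for perfect matchings in general graphs, provided every odd vertex set has at least one unit of weight leaving it [Edmonds, 1965]. We call such a point a *fractional perfect matching*. However, pushing weight around a cycle can violate these constraints.

The methods we know for preserving marginals exactly write the point out as a convex combination of matchings [Padberg and Wolsey, 1984, Barahona, 2004, Vazirani, 2020]. None of their time bounds is below $m^2$, which is $n^4$ on dense graphs. Faster methods lose a $1-\epsilon$ factor and need not return a perfect matching [Chen et al., 2025]. For costs, one can ignore the point and solve the problem from scratch, in $O(m\sqrt n\log(nC))$ time for integer costs bounded by $C$ [Duan et al., 2018].

We show that the quadratic bound for flows survives the odd sets.

**Theorem 1.** *Fix $\delta>0$ and $b>0$. Given a fractional perfect matching $x$ of a simple graph on $n$ vertices, each of the following can be computed in $O(n^{2+\delta})$ expected time, counting arithmetic at unit cost.*

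*(a) A random perfect matching $M$ with $\Pr[e\in M]=x_e$ for every edge $e$.*

*(b) Given real costs $c$ with $|c_e|\le C$, a perfect matching $M$ with $c(M)\le c\cdot x+Cn^{-b}$. If $c$ and $Qx$ are integral for a positive integer $Q$ with $CQ<n^b$, then $c(M)\le c\cdot x$.*

Note that the same holds for any point in the convex hull of all matchings. Take two copies of the graph, join each vertex to its twin with the weight it is missing, and round.

The bound is nearly linear only for dense graphs, and we do not obtain nearly linear time for sparse ones. We also claim nothing new about finding an arbitrary perfect matching in the support of $x$, which takes $n^{2+o(1)}$ time by [Li et al., 2026].

After the background, we give an $m^{2+o(1)}$ algorithm that peels off matchings one at a time. We then show how to select edges along which cycles can be cancelled without endangering any small odd set. Finally we use this to sparsify $x$ without leaving the polytope. At average degree $d$, each global cut computation either makes progress on about $d^2$ edges or finds a tight cut with about $d$ vertices on each side. About $n/d$ computations therefore suffice, each of size $nd$.

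## 2 Background

### 2.1 Fractional and integral matchings

Let $G=(V,E)$ have $n\ge4$ vertices and $m\ge n/2$ edges. Write $\partial S$ for the edges leaving $S$ and $E(S)$ for the edges inside $S$. We identify a matching with its indicator vector.

A vector $y\in\mathbb R^E$ is *regular* if $y(\partial v)$ is the same at every vertex. This value is its *mass* $\mu(y)$. The *slack* of an odd set $S$ is
$$s_S(y)=y(\partial S)-\mu(y).$$
A regular vector is *feasible* if its entries and all its slacks are nonnegative. By [Edmonds, 1965], a feasible vector is a nonnegative combination of perfect matchings, with coefficients summing to its mass.

Our algorithms keep a feasible vector $z$ and *record* odd sets and edges whose constraints have become nearly tight. A perfect matching is *tight* if it has slack zero on every recorded set and contains no recorded edge. Let $\sigma$ be the sum of $s_S(z)$ over recorded sets and of $z_e$ over recorded edges.

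**Lemma 2.** *If no perfect matching is tight, then $\mu(z)\le\sigma$. An edge in no tight matching has $z_e\le\sigma$. An odd set with slack zero in every tight matching has $s_S(z)\le n\sigma$.*

*Proof.* Write $z$ as a combination of perfect matchings. Each one that is not tight contributes at least its coefficient to $\sigma$, so these coefficients sum to at most $\sigma$. A perfect matching has entries at most 1 and slacks at most $n$. $\square$

### 2.2 Trees of odd cuts

We store odd cuts in a tree $T$ whose leaves are the vertices of $G$. Every tree edge splits $V$ into two odd sets, and we call this a *cut of $T$*. Initially $T$ is a star. The *branches* of an internal node $p$ are the vertex sets of the components of $T-p$. A perfect matching *respects* $T$ if it has exactly one edge in each cut of $T$.

For an odd set $S$, let $S_p$ be the union of the branches $X$ of $p$ with $|S\cap X|$ odd. This set is odd. The operation $Refine(S)$ examines every internal node $p$. If $S_p$ and its complement each contain at least three branches, it splits $p$ into two adjacent nodes accordingly.

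Afterwards every $S_p$ is a cut of $T$. The operation takes $O(n)$ time. Internal degrees stay at least 4, so fewer than $n/2-1$ splits ever occur.

The following is an explicit form of the uncrossing of tight cuts [Edmonds et al., 1982].

**Lemma 3.** *Given $T$ and an odd set $S$, there are integers $a_e\ge0$ such that every regular $y$ satisfies*
$$s_S(y)+\sum_L s_L(y)=\sum_p s_{S_p}(y)+\sum_e a_ey_e,\tag{1}$$
*where $p$ ranges over the internal nodes and $L$ over the cuts of tree edges joining two internal nodes.*

*Proof.* Let $e=uv$. Let the tree path from $u$ to $v$ have edges numbered $0,\dots,k$ and internal nodes $p_1,\dots,p_k$. Let $\alpha_i$ be the parity of the part of $S$ on $u$'s side of edge $i$, so that the other side has parity $1-\alpha_i$.

Then $e\in\partial S_{p_i}$ exactly when $\alpha_{i-1}=\alpha_i$, and $e\in\partial S$ exactly when $\alpha_0=\alpha_k$. Suppose the sequence $\alpha$ changes $r$ times. Then $e$ is counted $[r\text{ even}]+k-1$ times by the cuts on the left, and $k-r$ times by the cuts on the right. Put $a_e=2\lfloor r/2\rfloor$, the difference. Both sides contain the same number of cuts, so the masses cancel. $\square$

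We call $Refine(S)$ whenever we record $S$. For a perfect matching, all terms of (1) are nonnegative, so induction gives the following.

**Corollary 4.** *Every tight matching respects $T$, and contains no edge that had $a_e>0$ in any call to $Refine$.*

### 2.3 Gomory–Hu trees

A Gomory–Hu tree of a weighted graph is a weighted tree on the same vertices. For each pair, the lightest edge on their tree path gives a minimum cut between them and its value. For polynomially bounded integer weights, it can be computed deterministically in $(m+n)^{1+o(1)}$ time [Abboud et al., 2025]. A minimum odd cut is one of its fundamental cuts [Padberg and Rao, 1982].

We run this algorithm on an *$\eta$-approximation* of $z$. This is an integer vector $\bar z$ with $0\le\bar z\le z$ and $\sum_e(z_e-\bar z_e)\le\eta$, where $\eta$ is a positive integer. Every move adds the same integer vector to $z$ and $\bar z$. All masses are polynomially bounded integers.

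**Lemma 5.** *Let $z$ be feasible, let $y\in\{0,\pm1\}^E$ be regular of mass $0$ or be the negative of a perfect matching, and let $t_0\ge1$ be an integer with $\bar z+(t_0+\eta)y\ge0$. With $O(\log n)$ Gomory–Hu trees, an operation $Push(y,t_0)$ finds an integer $0\le\lambda\le t_0$ such that $z+\lambda y$ is feasible. If $\lambda<t_0$, it also finds a* blocking *odd set $S$ with*
$$s_S(y)<0\quad\text{and}\quad s_S(z+\lambda y)\le2\eta m.$$

*Proof.* Say that an integer $t\in[0,t_0+\eta]$ *passes* if every odd cut of $\bar z+ty$ has weight at least $\mu(z+ty)-\eta$. Zero passes.

If $t\ge\eta$ passes, then $z+(t-\eta)y$ is feasible. Indeed, a set with $s_S(y)\ge0$ is unharmed. Any other odd set has $s_S(y)\le-1$ and $s_S(z+ty)\ge-\eta$.

If $t_0+\eta$ passes, return $t_0$. Otherwise binary search finds a $t$ that passes while $t+1$ fails, and we return $\lambda=\max(0,t-\eta)$. The failing cut $S$ has $s_S(z+(t+1)y)<0$. Hence $-m\le s_S(y)<0$, and $s_S(z+\lambda y)\le(\eta+1)m$. $\square$

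## 3 Rounding in $m^{2+o(1)}$

**Theorem 6.** *Let $z$ be feasible with polynomially bounded integer mass. Let $\bar z$ be an $\eta$-approximation with at most $m_0$ nonzero entries, where $m_0\ge n$. In deterministic time $m_0^{2+o(1)}$ we can find $O(m_0)$ perfect matchings $M_i$ and integers $\lambda_i\ge0$ such that $z-\sum_i\lambda_iM_i$ is feasible and has mass at most $6\eta m^2$.*

Taking $z=Rx$ and $\bar z=\lfloor z\rfloor$ for a large integer $R$, this decomposes all but an inverse polynomial fraction of $x$. Section 5.4 turns such a decomposition into a rounding.

### 3.1 Algorithm

We keep a set of *live* edges. An edge is recorded and deleted from this set as soon as $\bar z_e\le\eta$. We delete other edges only when no tight matching contains them. Deleted edges still take part in the cut computations.

Repeat the following.

1. Find a perfect matching $M$ of live edges that respects $T$. If there is none, stop.
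2. Run $Push(-M,\ \min_{e\in M}\bar z_e-\eta)$ and subtract $\lambda M$.
3. If a blocking set $S$ was returned, record it, call $Refine(S)$, and delete the edges of $M$ with $a_e>0$.

The tree paths of the edges of $M$ are edge-disjoint, so their values $a_e$ take $O(n)$ time to compute.

If the push is not blocked, an edge is deleted. If it is blocked, then $s_S(M)>0$. Applying (1) to $M$ shows that a node is split or an edge is deleted. So there are $O(m_0)$ iterations, and at most $2m$.

When we stop, no perfect matching is tight, by Corollary 4. Slacks never increase, so Lemma 2 bounds the remaining mass by $\eta+m\eta+2m\cdot2\eta m\le6\eta m^2$.

### 3.2 Data structure

It remains to implement step 1. Root $T$ at an internal node. For each internal node $p$, let $G_p$ be the multigraph on its children formed by the live edges whose lowest common ancestor is $p$. These graphs have total size $O(m_0)$. We keep a matching $N_p$ in each.

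An *attempt* proceeds from the top down. At the root, augment $N_p$ until it is perfect. If this is impossible, step 1 has no solution.

Any other internal node $p$ is entered by one edge $e$ chosen above it, and $e$ ends below some child $c$ of $p$. Drop the edge of $N_p$ at $c$, if there is one, and augment until $N_p$ is perfect in $G_p-c$. If this is impossible, no live perfect matching that respects $T$ contains $e$. We then delete $e$ and start a new attempt.

A completed attempt gives $M$, and there are $O(m_0)$ attempts in all.

One augmenting path search takes linear time [Gabow and Tarjan, 1985]. Thus two searches at every node cost $O(m_0)$ per attempt. Charge further searches to decreases of
$$\sum_p\Big(\big\lfloor\tfrac12\,\#\text{children of }p\big\rfloor-|N_p|\Big).$$
This starts at $n/2$. A deletion or an abandoned attempt raises it by at most 1.

When a node is split, we drop the matching edges between the two groups of branches. This raises the sum by at most the number of branches in the smaller group. The quantity $\deg(p)-2$ is additive under splits, so these increases total $O(n\log n)$ by the usual smaller-half argument.

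Step 1 therefore takes $O(m_0^2\log n)$ time overall, and the pushes take $m_0^{2+o(1)}$. This proves Theorem 6. $\square$

## 4 Protecting small odd sets in $m^{1+o(1)}$

Cancelling cycles changes the cut of a set only if the cycles use edges inside it. We now choose edges so that a small odd set containing some of them has slack to spare.

Let $K$ be a loopless multigraph with an even number of nodes, at most $n$. Let it have at most $m_0$ edges, where $m_0\ge n$, and integer weights bounded by $n^{O(1)}$. Let $H$ be a set of its edges, each of weight at least an integer $w$. Call a node set $S$ *small* if every node has at most a $1/24$ fraction of its $H$-edges going into $S$.

**Theorem 7.** *Suppose that, for an integer $\nu$, every odd cut of $K$ has weight at least $\nu$ and every node has weighted degree at most $\nu+w/4-1$. In $m_0^{1+o(1)}$ time we can find $F\subseteq H$ with $|F|\ge|H|/2$ such that, with probability at least $1-1/n$, every small odd set $S$ satisfies*
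$$K(\partial S)\ge\nu+4w\,|F\cap E(S)|.$$

### 4.1 Preliminaries

Delete the edges lighter than $\nu$ from a Gomory–Hu tree of $K$. Each deleted edge has even sides, so every component is even. Pair up the nodes within components.

Call a set *admissible* if it contains exactly one node of some pair. Every odd set is admissible, and every admissible set has $K(\partial S)\ge\nu$.

Let $\operatorname{vol}(S)$ be $w$ times the sum of the $H$-degrees in $S$, and let $h(S)=w|H\cap E(S)|$. Choose a positive integer $\ell=O(\log n)$ with $2^\ell>\nu$. For $0\le i\le\ell$ put
$$\gamma_i=\frac14+\frac i{4\ell},\qquad f_i(S)=K(\partial S)+2h(S)-\gamma_i\operatorname{vol}(S).$$

This is the cut function of a graph. Remove weight $w$ from each edge of $H$, and join each node $v$ to a new root with weight $(1-\gamma_i)\operatorname{vol}(v)$. Its weights are integers after scaling by $4\ell$. In particular, $f=f_i$ satisfies
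$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B),\qquad f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A).$$

An admissible set is *extreme* for $f$ if all its proper admissible subsets have strictly larger $f$. Every admissible set $S$ contains an extreme set of value at most $f(S)$: take an inclusion-minimal minimizer among its admissible subsets.

Extreme sets come from connectivity augmentation [Watanabe and Nakamura, 1987], and [Cen et al., 2023] use a Steiner version. The uncrossing below is the one for proper functions [Goemans and Williamson, 1995].

**Lemma 8.** *The union of two intersecting extreme sets is extreme. Hence the maximal extreme subsets of any set are disjoint.*

*Proof.* Let $A$ and $B$ be intersecting extreme sets, neither containing the other. By the second inequality above, $A\setminus B$ and $B\setminus A$ are not both admissible. Inadmissible sets are closed under union and complement, so $A\cap B$ and $A\cup B$ are both admissible. Since $f(A\cap B)>\max(f(A),f(B))$, the first inequality gives
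$$f(A\cup B)<\min(f(A),f(B)).\tag{2}$$

Let $Z$ be an inclusion-minimal minimizer among the admissible subsets of $A\cup B$. It is extreme, and it meets one of the two sets, say $A$. By (2), $f(Z)<f(A)$, so $Z\not\subseteq A$.

If also $A\not\subseteq Z$, then the argument above for $A$ and $Z$ gives an admissible union with $f(Z\cup A)<f(Z)$. This is impossible, so $Z\supseteq A$. Then $Z$ meets $B$, and likewise $Z\supseteq B$. $\square$

### 4.2 Algorithm

Call an admissible set *deficient at level $i$* if $f_i(S)\le\nu-2^i$. Start with $U$ equal to all nodes. For $i=\ell-1,\dots,0$, find the maximal $f_i$-extreme subsets of $U$ that are deficient at level $i$. Declare them *clusters* and remove them from $U$. Finally, let $F$ consist of the edges of $H$ not inside any cluster.

Lowering $\gamma_i$ slightly between levels is borrowed from expander decomposition [Nanongkai and Saranurak, 2017].

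After level $i$, no subset of $U$ is deficient at that level. Such a set would contain a deficient extreme set, which lies in a maximal one that is also deficient. The same statement holds initially for level $\ell$, since $f_\ell\ge0$.

**The size of $F$.** A cluster $A$ has $f_i(A)<\nu\le K(\partial A)$, so $h(A)\le\operatorname{vol}(A)/4$. The clusters are disjoint and the total volume is $2w|H|$. Hence they contain at most half of $H$.

**The inequality.** A node meeting $H$ has $f_0(\{v\})\le\nu-1$, so it does not remain in the final $U$.

Let $S$ be small and odd. At each level, replace the current set by an $f_i$-extreme subset of no larger value. Stop if that subset meets a new cluster, in which case it lies inside the cluster by Lemma 8. We end with an admissible $S'\subseteq S$ inside a cluster or inside the final $U$. Either way, $S'$ contains no edge of $F$.

Since every $\gamma_i\ge1/4$, adding up the replacements gives
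$$K(\partial S)+2h(S)\ge K(\partial S')+2h(S')+\tfrac14\operatorname{vol}(S\setminus S').$$
As $S$ is small, $\operatorname{vol}(S\setminus S')\ge24\,(h(S)-h(S'))$. Therefore
$$K(\partial S)\ge\nu+4\,(h(S)-h(S'))\ge\nu+4w|F\cap E(S)|.$$

### 4.3 Finding the clusters

Fix a level $i$, and write $f=f_i$ and $\tau=2\ell$. All sets below are subsets of the current $U$.

**Lemma 9.** *A deficient set contains fewer than $\tau$ disjoint deficient sets.*

*Proof.* A deficient set has $\nu-\operatorname{vol}(S)/2\le f(S)\le\nu-2^i$, so its volume is at least $2^{i+1}$. It is not deficient at level $i+1$, so $f(S)-\operatorname{vol}(S)/(4\ell)>\nu-2^{i+1}$. Hence its volume is less than $4\ell\cdot2^i$. $\square$

For $W\subseteq U$, the procedure $Search(W)$ has two steps.

1. Merge $W$ and all nodes outside $U$ into the root, and compute a Gomory–Hu tree. For each pair not merged entirely into the root, it gives a subset of $U\setminus W$ that separates the pair and has least $f$. These sets are subtrees, so they form a laminar family. Call the maximal deficient ones *regions*.
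2. In each region, find an inclusion-minimal admissible subset of least $f$. If it is deficient, list it, remove it, and repeat.

By Lemma 8, step 2 lists the deficient maximal extreme subsets of the region, in nondecreasing order of $f$. By Lemma 9 it takes at most $\tau$ rounds.

One round needs a single Gomory–Hu tree. Use the disjoint union of what remains of the regions, each with its outside merged into a shared root. Ties are broken by size, by scaling the weights and joining every node to the root with a unit edge.

First run $Search(\emptyset)$. Then perform $O(\tau^2\log n)$ independent trials. In a trial, select each region of the first search with probability $1/\tau$. For each selected region, choose $k$ uniformly from $\{1,\dots,\tau\}$ and add its first $k$ listed sets to $W$, or all of them if there are fewer. Then run $Search(W)$.

**Lemma 10.** *A cluster not listed by the first search is listed in each trial with probability at least $1/(4\tau^2)$.*

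*Proof.* Let $A$ be the cluster, and let $(u,u')$ be a pair with $u\in A$ and $u'\notin A$.

Consider any search with $W\cap A=\emptyset$, and let $B'$ be its set for this pair. Then $f(B')\le f(A)$, so $B'$ lies in a region. Suppose $u\in B'$. Then $f(A\cup B')\ge f(B')$, so $f(A\cap B')\le f(A)$. Extremeness gives $A\subseteq B'$, and $A$ is listed.

So the set $B$ for this pair in the first search contains $u'$. Let $Y$ be its region. The sets listed in $Y$ with value at most $f(A)$ form a nonempty prefix of its list.

Any set listed by the first search that meets $A$ is a proper subset of $A$, by Lemma 8. It therefore has value greater than $f(A)$, and is not in this prefix. By Lemma 9 there are fewer than $\tau$ such sets.

With probability at least $\tau^{-2}(1-1/\tau)^\tau\ge1/(4\tau^2)$, a trial takes exactly this prefix from $Y$ and selects no other region with a listed set inside $A$. Then $W\cap A=\emptyset$.

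Suppose that the set $B'$ of this trial contained $u'$. Then $f(B\cup B')\ge f(B)$, so $f(B\cap B')\le f(B')\le f(A)$. Thus $B\cap B'$ contains an extreme set of value at most $f(A)$. That set lies in a member of the prefix, and so in $W$. But $B'$ avoids $W$. Hence $u\in B'$, and $A$ is listed. $\square$

Every listed set is deficient and extreme, so it lies in a cluster. With probability at least $1-1/n$, at all levels the maximal listed sets are exactly the clusters. The whole computation uses $\log^{O(1)}n$ Gomory–Hu trees. If a run overshoots this bound, produces overlapping clusters, or leaves $|F|<|H|/2$, return $F=H$. This proves Theorem 7. $\square$

## 5 Rounding in $O(n^{2+\delta})$

**Theorem 11.** *Fix $\delta>0$. There is an integer $\eta^*=n^{O(1)}$ with the following property. For any polynomially bounded positive integer $R$, in expected time $n^{2+2\delta+o(1)}$ we can turn $Rx$ into a feasible vector $z$ of mass $R$. It comes with an $\eta^*$-approximation having at most $n^{1+2\delta}$ nonzero entries. We can ensure either $\mathbb E[z]=Rx$ or $c\cdot z\le c\cdot Rx$.*

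We may assume that $n$ is large. Start with $z=Rx$, $\bar z=\lfloor z\rfloor$ and $\eta=m$.

The algorithm runs in *epochs*, for as long as the number $m_0$ of nonzero entries of $\bar z$ exceeds $n^{1+2\delta}$. An epoch starts with a star $T$ and nothing recorded. Put
$$\theta=12\eta n^2m,$$
and call an edge *heavy* if $\bar z_e\ge\theta$.

We perform *passes* until at most $m_0/n^\delta$ edges are heavy. We then set $\bar z$ to zero on the other edges and add $m\theta$ to $\eta$. There are at most $\lceil1/\delta\rceil$ epochs, so $\eta$ stays below a polynomial $\eta^*$ that does not depend on $R$.

### 5.1 Algorithm

A pass has four steps and takes $m_0^{1+o(1)}$ time.

**Step 1.** *Find a dense set of edges at one node of $T$.*

Cover the heavy weights by $O(\log n)$ intervals $[w,5w/4]$ with $w\ge\theta$ even, and take the interval holding the most edges. Keep a bipartite subgraph with at least half of them.

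Take a centroid decomposition of the internal nodes of $T$. Assign each edge to the first centroid on its tree path. Centroids of the same depth involve disjoint vertex sets, and there are $O(\log n)$ depths. So some node $p$ receives a set $E'$ of edges on $n'$ vertices with $|E'|\ge Dn'$, where
$$D=\Theta\Big(\frac{m_0}{n^{1+\delta}\log^2n}\Big)$$
is fixed for the epoch. Every edge of $E'$ joins different branches of $p$. Put $j=\lfloor D/96\rfloor$.

**Step 2.** *Choose a safe subset $F$.*

Call an edge $uv\in E'$ *crowded at $u$* if $u$ has more than $j$ edges of $E'$ into the branch containing $v$.

*Case A: at least half the edges are crowded at some end.* For a branch $Y$, let $F_Y$ consist of the edges $uv$ with $v\in Y$ that are crowded at $u$. Their total size $N$ is at least $jn'$. Their vertex counts sum to at most $n'+N/j\le2N/j$. Let $F$ be some $F_Y$ with at least $j/2$ edges per vertex.

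*Case B: otherwise.* Discard the crowded edges and pass to a subgraph $H$ of minimum degree at least $D/2$. Let $K$ be the graph weighted by $\bar z$ with each branch of $p$ contracted. Apply Theorem 7 with $\nu=R-\eta$; its hypotheses are checked in Section 5.2. The resulting $F$ has at least $D/8\ge j/2$ edges per vertex of $H$.

**Step 3.** *Form cycles.*

Pass to a subgraph of $F$ with minimum degree at least $j/2$. Grow breadth-first balls $B_0,B_1,\dots$ until $|B_{r+1}|\le2|B_r|$. Then $1\le r\le\log_2n$, and $|B_r|\ge j/2$ because $G$ is simple.

At least $j|B_r|/4$ edges touch $B_r$. So $B_{r+1}$ contains at least $q=\lfloor j^2/16\rfloor$ edges outside the search tree. Take the symmetric difference of the fundamental cycles of $q$ of them. It has even degrees, and between $q$ and $O(q\log n)$ edges.

Orient it so that in-degrees equal out-degrees. Let $g$ be $+1$ on the edges directed from left to right in the bipartition, $-1$ on its other edges, and $0$ elsewhere. Then $g$ is regular of mass $0$, and has equally many entries of each sign.

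**Step 4.** *Push.*

Run $Push(g,w/2)$ and $Push(-g,w/2)$, obtaining $\lambda^+$ and $\lambda^-$. We choose a direction as in flow rounding [Kang and Payor, 2015].

- To preserve expectations, add $\lambda^+g$ with probability $\lambda^-/(\lambda^++\lambda^-)$, and otherwise subtract $\lambda^-g$. If both are zero, choose the first.
- To preserve cost, choose a direction whose cost is not positive.

If the chosen direction has a blocking set $S$, call the pass *blocked*, record $S$, and call $Refine(S)$.

By Lemma 5, $z$ stays feasible, and it has the desired expectation or cost. The following analysis holds whichever directions are chosen.

### 5.2 Blocked passes

For a union $S$ of branches of $p$, define its *bulk* as the sum of $\min(|X|,j)$ over those branches $X$. Call a split of $p$ *large* if both sides have bulk at least $2j$.

**Lemma 12.** *Throughout an epoch $\sigma\le\eta nm$. Every blocked pass is in Case B and splits $p$. If the inequality of Theorem 7 holds in that pass, the split is large.*

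*Proof.* We use induction on the passes. By Lemma 2 and Corollary 4, every cut of $T$ has slack at most $\eta n^2m$. So each node of $K$ has degree at most $R+\eta n^2m\le\nu+w/4-1$. Every odd cut of $K$ has weight at least $\nu$ because $z$ is feasible. Thus Theorem 7 applies.

Since $g$ has mass zero,
$$s_S(g)=g(\partial S)=-2g(E(S)).\tag{3}$$
So $s_S(g)=0$ whenever one side of the cut contains no edge of $F$. This covers every cut of $T$, and every $S_{p'}$ with $p'\ne p$, because one side of such a cut lies in a single branch of $p$. In Case A it also covers $S_p$, because one side misses $Y$.

The edges in the support of $g$ have weight greater than $\sigma$. By Lemma 2 each lies in a tight matching, so each had $a_e=0$ in all earlier calls to $Refine$. Applying (1) to $g$ for each of those calls shows that the pass changes the slack of no recorded set.

A newly recorded set adds at most $2\eta m$ to $\sigma$. Each earlier one split a node, so at most $n/2$ sets have been recorded. Hence $\sigma\le\eta nm$ after the pass.

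Now let $S$ block the pass. The edges in the support of $g$ still have weight at least $w/2>\sigma$, so they have $a_e=0$ for $S$ too. Thus (1) reduces to
$$s_{S_p}(g)=s_S(g)\ne0.$$
We are therefore in Case B. Moreover $S_p$ was not a cut of $T$, so $p$ is split.

Suppose a side $S^*$ of this split has bulk less than $2j$. A vertex has at most $\min(|X|,j)$ edges of $H$ into a branch $X$. So each vertex of $H$ has fewer than $2j$ of its at least $48j$ edges going into $S^*$. This makes $S^*$ small in $K$.

Let $k=|F\cap E(S^*)|$, which is positive by (3). By Theorem 7 the cut had weight at least $\nu+4wk$ before the pass. By (3) the pass changed it by at most $wk$. Its slack is now at least $3w-\eta>\eta n^2m$. This is impossible for a cut of the refined tree. $\square$

**Lemma 13.** *An epoch has at most $n/j$ large splits.*

*Proof.* Let $\beta(p)$ be the total bulk of the branches of $p$, minus $2j$. Consider
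$$\Psi=\sum_p\max(0,\ \beta(p)/j-1),$$
which is initially at most $n/j$.

Suppose both sides of a split have at least $j$ vertices. Then the two new values of $\beta$ are nonnegative and sum to the old one, so $\Psi$ does not increase. If the split is large, both are at least $j$, and $\Psi$ drops by 1.

If one side has fewer than $j$ vertices, its node has negative $\beta$ and the other node keeps the old value. So $\Psi$ is unchanged. $\square$

### 5.3 Running time

Let $\Phi=\sum\ln\bar z_e$, summed over the $m_0$ nonzero entries. These entries stay positive, so $0\le\Phi\le m_0\ln R$.

An unblocked pass multiplies half of the moved entries by at most $3/2$ and the other half by at most $3/5$. It lowers $\Phi$ by at least $q/20$. A blocked pass raises $\Phi$ by $O(q\log n)$. So with $N_b$ blocked passes, the total number of passes is
$$N=O\big((m_0/j^2+N_b)\log n\big).$$

Always $N_b\le n/2$, so $N$ is bounded. Theorem 7 fails in each pass with probability at most $1/n$. Lemmas 12 and 13 then give $\mathbb E[N_b]\le n/j+\mathbb E[N]/n$. Hence
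$$\mathbb E[N]=O\Big(\big(\tfrac{m_0}{j^2}+\tfrac nj\big)\log n\Big)=O\Big(\frac{n^{2+2\delta}\log^5n}{m_0}\Big).$$
Each pass takes $m_0^{1+o(1)}$ time, so an epoch takes expected time $n^{2+2\delta+o(1)}$. This proves Theorem 11. $\square$

### 5.4 Combining the algorithms

Let $\epsilon=\min(1/2,\ n^{-b-1})$ and $R=\lceil6\eta^*m^2/\epsilon\rceil$. Apply Theorem 11 and then Theorem 6. In expected time $n^{2+4\delta+o(1)}$ we obtain
$$z=\sum_i\lambda_iM_i+z',$$
where $z'$ is feasible and has mass $\mu'\le\epsilon R$.

For Theorem 1(a), use the version with $\mathbb E[z]=Rx$. Output $M_i$ with probability $\lambda_i/R$. With the remaining probability $\mu'/R$, start again from the fractional perfect matching $z'/\mu'$.

Each round replaces the current point by a matching or a new point with the same expectation. It ends the algorithm with probability at least $1/2$. The output therefore has expectation exactly $x$, and at most two rounds are needed in expectation.

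For Theorem 1(b), use the version with $c\cdot z\le c\cdot Rx$, and let $M$ be the cheapest $M_i$. Since $c\cdot z'\ge-\mu'Cn/2$,
$$(R-\mu')\,c(M)\le R\,(c\cdot x)+\mu'Cn/2.$$
Using $c(M)\le Cn/2$, this gives $c(M)\le c\cdot x+\epsilon Cn\le c\cdot x+Cn^{-b}$.

If $c$ and $Qx$ are integral, then $c(M)-c\cdot x$ is a multiple of $1/Q$. When $CQ<n^b$ it is less than $1/Q$, so it is at most zero.

Replacing $\delta$ by $\delta/5$ proves Theorem 1. $\square$
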